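# Non-Convergence of Multi-Agent Learning with Policy Prediction in Large General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learners that respond to a forecast of their opponent reach a Nash equilibrium in zero-sum games, and in experiments they also solve Shapley's game. This paper shows that such success does not extend to typical large games with opposed interests. Consider an $n\times n$ game with Gaussian payoffs in which the two agents' payoffs have any fixed correlation in $(-1,0)$, however close to $-1$. With probability tending to one, **every** Nash equilibrium is unstable under gradient ascent with policy prediction of any fixed depth. This holds for all step sizes, all prediction lengths, and all per-action learning rates of bounded ratio, even when they are tuned to the game. Moreover, with rational starting points and parameters, no bounded schedule with non-summable steps leads the strategies to a Nash equilibrium. The results cover GA-SPP and the extragradient method, and extend to optimistic gradient ascent and momentum.

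## 1 Introduction

In multi-agent learning, each agent improves its strategy while the others do the same. Gradient methods are the usual tool in self-play, in adversarial training, and in problems that mix competition with cooperation. A basic question is whether they find a Nash equilibrium once the game is large and not exactly zero-sum.

Singh et al. [18] showed that plain gradient ascent can cycle even in $2\times2$ games, and mixed equilibria are not asymptotically stable under a broad class of related dynamics [22]. Prediction removes this obstacle [12, 17, 23]. Song, Wang and Zhang [20] introduced Gradient Ascent with Shrinking Policy Prediction (GA-SPP). They gave finite-step convergence results for positive semi-definite games, a subclass of $2\times n$ games, and $2\times2$ games. They also observed convergence in Shapley's game, but a three-agent example led them to suspect that gradient methods are ill-suited to complex games.

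Later guarantees concern special classes, such as strategically zero-sum and potential games [1] and randomly perturbed zero-sum games [2]. The impossibility theorems of [11, 15, 21] rest on specially constructed games. Local stability under optimistic methods has been expressed through the spectrum of a matrix attached to the equilibrium [7, 10]. These results leave open whether a typical large game has even one equilibrium that prediction can reach.

In this paper, we show that it has none when the payoffs are negatively correlated. There are three contributions. First, every equilibrium of a large random game has a positive fraction of its local eigenvalues in any prescribed sector around the positive real axis (Theorem 1). Second, policy prediction of any fixed depth fails to converge to a Nash equilibrium, even if its lengths change in every round with full knowledge of the game (Theorem 2). Finally, methods with finite memory fail in the same way (Theorem 3), and giving the agents different lengths stabilizes no equilibrium (Theorem 4). The range of correlations is sharp (Section 6).

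The closest earlier work is by Galla and Farmer [8]. Using simulations and non-rigorous methods from statistical physics, they found a chaotic phase for experience-weighted attraction learning, without prediction, in the same random games. Berg and Weigt [5] studied the equilibria of these games by the replica method, and Rinott and Scarsini [16] studied their pure equilibria. Our counting formula is of the kind that McLennan and Berg [14] used for independent payoffs. Counting stable equilibria by the Kac–Rice formula is an idea from the study of random vector fields [4].

Two difficulties are new here. There may be exponentially many equilibria, and the learning rates are chosen after the game is drawn, so no explicit eigenvalue density is available. We handle both through a quantity that does not depend on the learning rates. An equilibrium can be stabilized only if the determinants of its subgame are exponentially smaller than usual, and a counting argument shows that no equilibrium has such small determinants.

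### Notation

- $\Delta$ is the probability simplex in $\mathbb R^n$, and $\mathbf 1$ is the all-ones vector.
- $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.
- $\alpha_I$ and $R_{IJ}$ are restrictions to index sets.
- $\Phi$ is the standard normal distribution function, and $\bar\Phi=1-\Phi$.
- $S(\theta,\delta)=\{\mu\in\mathbb C:|\mu|>\delta,\ |\arg\mu|<\theta\}$.
- Constants in $O(\cdot)$ depend only on the fixed parameters $\rho,\kappa,\theta$.

We use two Gaussian facts [6]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. A $k\times k$ standard Gaussian matrix has norm above $2\sqrt k+t$ with probability at most $e^{-t^2/2}$.

## 2 Gradient Ascent

We first describe the games and then the basic learning step.

### 2.1 Random Normal-Form Games

The row agent plays $\alpha\in\Delta$ and the column agent plays $\beta\in\Delta$. Their payoffs are $\alpha^TR\beta$ and $\alpha^TC\beta$. Fix $0<\rho<1$. In the *random $n\times n$ game*,
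$$C=-\rho R+\sqrt{1-\rho^2}\,G,$$
where $R$ and $G$ are independent matrices of independent standard Gaussians. The two payoffs in each cell have correlation $-\rho$, and $\rho=1$ would give a zero-sum game.

Almost surely the game is nondegenerate, and we assume so throughout. At each Nash equilibrium $(\alpha^*,\beta^*)$, the supports $I$ and $J$ then have a common size $k$, and every unused action is strictly worse than the used ones. We always write $p=k-1$.

### 2.2 Learning with Per-Action Rates in Iterated Games

Fix $\kappa\ge1$. A matrix $W=\operatorname{diag}(w_1,\dots,w_n)$ is *admissible* if all $w_i\in[1/\kappa,1]$, except that the last weight may also be $0$. For a vector $\alpha$ with $\mathbf 1^T\alpha=1$ and any $g\in\mathbb R^n$, define
$$P_W(\alpha,g)=\arg\max_{\alpha'\in\Delta}\Big\{g^T\alpha'-\tfrac12(\alpha'-\alpha)^TW(\alpha'-\alpha)\Big\}.$$
Since $W$ is positive definite on $\mathbf 1^\perp$, this map is well defined and continuous. The maximizer is characterized by a multiplier $\xi$ such that
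$$g_i-w_i(\alpha_i'-\alpha_i)\le\xi\quad\text{for all }i,\text{ with equality if }\alpha_i'>0.\tag{1}$$

The identity matrix gives the usual projected gradient step. The choice $W=\operatorname{diag}(1,\dots,1,0)$ gives the step of [20], which projects in the first $n-1$ coordinates. Other choices give each action its own learning rate.

## 3 Gradient Ascent with Deep Policy Prediction

Fix a depth $d\ge0$. The agents refine a forecast $d$ times and then respond to it.

> **Algorithm 1 (round $t$).**
>
> 1. Set $(\alpha^0,\beta^0)=(\alpha_t,\beta_t)$.
> 2. For $s=1,\dots,d+1$, set
> $$\alpha^s=P_{W_1}(\alpha_t,\gamma_{t,s}R\beta^{s-1}),\qquad\beta^s=P_{W_2}(\beta_t,\gamma_{t,s}C^T\alpha^{s-1}).$$
> 3. Set $(\alpha_{t+1},\beta_{t+1})=(\alpha^{d+1},\beta^{d+1})$, and choose the next lengths by any rule.

The first $d$ lengths are prediction lengths, and $\eta_t=\gamma_{t,d+1}$ is the step size. Depth $0$ is gradient ascent. Depth $1$ includes the extragradient method and GA-SPP with any shrinking rule. We require the following.

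**Condition 1:** The lengths $\gamma_{t,s}$ are nonnegative and bounded. The bound may depend on the game.

**Condition 2:** $\sum_t\eta_t=\infty$.

**Condition 3:** $W_1$ and $W_2$ are admissible.

### 3.1 Analysis of Policy Prediction

This section derives a necessary condition for convergence, Proposition 1. Lemma 1 shows that the dynamics become linear near an equilibrium. Lemma 2 shows that a trajectory cannot avoid an unstable direction.

Consider an equilibrium with supports $I,J$. Let $Q$ be a $k\times p$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. Put
$$A=Q^TR_{IJ}Q,\quad B=Q^TC_{IJ}Q,\quad H_1=(Q^T(W_1)_{II}Q)^{-1},\quad H_2=(Q^T(W_2)_{JJ}Q)^{-1},$$
$$U=\begin{pmatrix}0&H_1A\\H_2B^T&0\end{pmatrix},\qquad M=H_1AH_2B^T.\tag{2}$$
Then $\det(\lambda-U)=\det(\lambda^2-M)$, and almost surely $A$ and $B$ are invertible. For $k=2$, the scalar $M$ is a positive multiple of the product $u_ru_c$ that governs the case analysis in [20].

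A strategy pair is *on the face* if its supports lie in $I$ and $J$. Its *deviation* is then
$$z=\big(Q^T(\alpha-\alpha^*)_I;\ Q^T(\beta-\beta^*)_J\big).$$
We write $\operatorname{off}(\alpha)=\sum_{i\notin I}\alpha_i$.

**Lemma 1.** *Let $\bar\gamma>0$. There is $c>0$ such that, for every strategy pair $(\alpha,\beta)$ close enough to the equilibrium and every $\gamma\in[0,\bar\gamma]$, the point $\alpha'=P_{W_1}(\alpha,\gamma R\beta)$ satisfies*
$$\operatorname{off}(\alpha')\le\max\{0,\operatorname{off}(\alpha)-c\gamma\}.$$
*If $(\alpha,\beta)$ is on the face, then also $Q^T(\alpha'-\alpha)_I=\gamma H_1AQ^T(\beta-\beta^*)_J$. The symmetric statements hold for the column agent.*

*Proof.* We have $P_{W_1}(\alpha^*,\gamma R\beta^*)=\alpha^*$ for all $\gamma\ge0$. By uniform continuity, $\alpha'_i>0$ on $I$.

Let $g$ be $R\beta$ with the equilibrium payoff subtracted from every entry. Using $g$ in place of $R\beta$ does not change $\alpha'$. For a suitable $c>0$ and a small neighborhood, $g_i\ge-c$ on $I$ and $g_i\le-3c$ outside $I$.

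The case $\gamma=0$ is trivial. Otherwise apply (1) to $\gamma g$. If $\xi\le-2c\gamma$, every coordinate in $I$ increases by at least $c\gamma$. If $\xi>-2c\gamma$, every coordinate outside $I$ either ends at zero or decreases by at least $c\gamma$. This proves the first claim.

On the face, (1) gives $(W_1)_{II}(\alpha'-\alpha)_I=\gamma g_I-\xi\mathbf 1$. Multiply by $Q^T$ and use $Q^TR_{IJ}\beta^*_J=0$. ∎

Some restriction on the starting point is needed, since the agents could start at an equilibrium. Fix a countable field $\mathbb F\subset\mathbb R$ before the game is drawn, for example $\mathbb Q$. Almost surely the payoffs are algebraically independent over $\mathbb F$. The ring $\mathcal R$ that they generate over $\mathbb F$ is then a polynomial ring. Let $\mathbb K$ be its field of fractions.

In the next lemma, $U$ and $z$ are written in the basis $e_1-e_k,\dots,e_p-e_k$ of $\mathbf 1^\perp$. This changes $U$ only by a similarity.

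**Lemma 2.** *Almost surely, the following hold for all admissible weights with entries in $\mathbb F$ and every equilibrium with $k\ge2$.*

*(a) If $\alpha$ and $g$ have entries in $\mathcal R$, so does $P_W(\alpha,g)$.*

*(b) The deviation of a pair on the face with entries in $\mathcal R$ is a nonzero vector over $\mathbb K$.*

*(c) Let $a,b\in\mathbb F[\zeta]$ be nonzero and coprime, with $a$ monic and $\deg a>\deg b$. Then $\det(a(\zeta)-b(\zeta)U)$ is irreducible over $\mathbb K$.*

*Proof.* (a) On the support of $\alpha'$, the equalities in (1) and $\mathbf 1^T\alpha'=1$ form a nonsingular linear system whose matrix has entries in $\mathbb F$.

(b) By Cramer's rule, each nonzero equilibrium probability is a ratio of two homogeneous polynomials of degree $p$ in the payoffs. It therefore lies in $\mathbb K$, and it lies in $\mathcal R$ only if it lies in $\mathbb F$. If $\beta^*\in\mathbb F^n$, the row agent's indifference between two actions would be a nontrivial linear relation among the payoffs. Hence $\beta^*\notin\mathcal R^n$, and the deviation is nonzero.

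(c) Let $N$ be the matrix of the new basis. The upper block of $U$ is $(N^T(W_1)_{II}N)^{-1}N^TR_{IJ}N$, and the lower block is analogous. The $2p^2$ entries of these blocks are linearly independent linear forms over $\mathbb F$ in the payoffs.

The determinant is thus monic with coefficients in $\mathcal R$. If it were reducible over $\mathbb K$, Gauss's lemma would split it into two monic factors of positive degree over $\mathcal R$. Substitute polynomials in a new variable $\tau$ for the payoffs, so that one block becomes the identity and the other becomes the companion matrix of $\mu^p-\tau$. We obtain a nontrivial factorization of $a(\zeta)^{2p}-\tau b(\zeta)^{2p}$. This is impossible, because that polynomial has degree one in $\tau$ and coprime coefficients. ∎

We use Lemma 2 through a simple fact. Suppose a matrix $T$ over $\mathbb K$ has an irreducible characteristic polynomial, and $z\ne0$ is a vector over $\mathbb K$. Then $z,Tz,T^2z,\dots$ span the whole space, so **no left eigenvector of $T$ annihilates $z$**.

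**Proposition 1.** *Almost surely the following holds. Suppose Algorithm 1 satisfies Conditions 1–3, and its starting point, weights and lengths have entries in $\mathbb F$. If it converges to a Nash equilibrium with $k\ge2$, then $M$ has no eigenvalue in $S(\pi/(d+2),0)$.*

*Proof.* By continuity and Condition 1, all the forecasts converge to the equilibrium as well. By Lemma 1 and Condition 2, the strategies and forecasts lie on the face from some round $t_0$ on. From then on their deviations obey $z^s=z_t+\gamma_{t,s}Uz^{s-1}$. Hence $z_{t+1}=f_t(U)z_t$, where the polynomial $f_t$ has constant term $1$, nonnegative coefficients, and degree at most $d+1$.

Suppose $M$ has an eigenvalue in the sector. Its principal square root $\lambda$ is an eigenvalue of $U$, and $\operatorname{Re}\lambda^j>0$ for $1\le j\le d+1$. So $|f_t(\lambda)|\ge1$. For a corresponding left eigenvector $e$, the sequence $|e^Tz_t|$ is therefore nondecreasing for $t\ge t_0$.

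By Lemma 2, with $a=\zeta$ and $b=1$, we have $e^Tz_{t_0}\ne0$. This contradicts $z_t\to0$. ∎

## 4 Nash Equilibria of Large Random Games

We now show that no equilibrium meets the condition in Proposition 1.

**Theorem 1.** *Fix $\rho\in(0,1)$, $\kappa\ge1$ and $\theta\in(0,\pi/2]$. There is $\delta>0$ such that, with probability tending to one as $n\to\infty$, every Nash equilibrium of the random game has the following properties.*

1. *Its support size satisfies $k>\sqrt{\log n}$.*
2. *For all admissible $W_1,W_2$, the matrix $M/p$ has at least $\delta p$ eigenvalues in $S(\theta,\delta)$, counted with multiplicity.*

The proof compares two exponential rates. Section 4.1 shows that the expected number of equilibria with support size $k$ is at most about $\rho^{-k}$. Section 4.2 shows that a failure of property 2 forces $|\det A\det B|$ below its usual size by a factor of almost $\rho^{k}$. Such a deficit is penalized twice: it is improbable, and the counting formula weights each subgame by these same determinants.

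### 4.1 Counting Equilibria

Let $K=3\sqrt{\log n}$. The Gaussian norm bound with $t=\sqrt{6k\log n}$ and a union bound show that, with probability $1-O(1/n)$,
$$\|R_{IJ}\|,\ \|C_{IJ}\|\le K\sqrt k\qquad\text{for all }k\text{ and all }|I|=|J|=k.\tag{3}$$

Let $\mathbb S$ be the set of unit vectors in $\mathbb R^k$ with positive entries, equipped with surface measure. Rescale the nonzero parts of an equilibrium to vectors $x,y\in\mathbb S$. Then
$$R_{IJ}y=u\mathbf 1,\qquad C_{IJ}^Tx=v\mathbf 1$$
for some $u,v$, and (3) implies $|u|,|v|\le K$. We write
$$\omega=(x,y,u,v)\in\Omega_k=\mathbb S^2\times[-K,K]^2,\qquad\bar x=\mathbf 1^Tx/\sqrt k,\qquad\bar y=\mathbf 1^Ty/\sqrt k.$$
Both $\bar x$ and $\bar y$ lie in $[k^{-1/2},1]$.

Until the end of Section 4.2, $(R,C)$ denotes a random $k\times k$ subgame. Let $\mathbb P_\omega$ and $\mathbb E_\omega$ refer to its law conditioned on $Ry=u\mathbf 1$ and $C^Tx=v\mathbf 1$. Let $Q_x,Q_y$ be orthonormal basis matrices of $x^\perp,y^\perp$, and put
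$$X=|\det Q^TRQ_y|,\qquad Y=|\det Q^TC^TQ_x|,\qquad Z=XY/p!.$$
Empty determinants equal $1$.

Under $\mathbb P_\omega$ we have $Q^TRy=0$, so $A=(Q^TRQ_y)(Q_y^TQ)$ and $|\det A|=\bar yX$. Likewise $|\det B|=\bar xY$. Therefore
$$Z\le k\,|\det A\det B|/p!.\tag{4}$$

Without conditioning, $Ry$ and $C^Tx$ are standard Gaussian vectors with cross-covariance $-\rho xy^T$. Their joint density at $(u\mathbf 1,v\mathbf 1)$ is
$$f(\omega)=\frac{\exp\big(-\frac k2(u^2+v^2)-k\,q(u\bar x,v\bar y)\big)}{(2\pi)^k\sqrt{1-\rho^2}},\qquad q(s_1,s_2)=\frac{\rho^2s_1^2+2\rho s_1s_2+\rho^2s_2^2}{2(1-\rho^2)}.$$

For a Borel set $\mathcal E$ of $k\times k$ games, let $N_k(\mathcal E)$ count the equilibria of the $n\times n$ game with support size $k$, with $|u|,|v|\le K$, and with subgame in $\mathcal E$.

**Lemma 3.** *We have $\mathbb EN_k(\mathcal E)=\int_{\Omega_k}\mathbb E_\omega[Z1_{\mathcal E}]\,dm_k$, where*
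$$dm_k=k!\binom nk^2\Phi(u)^{n-k}\Phi(v)^{n-k}f(\omega)\,d\omega.$$

*Proof.* Fix the supports and consider the zeros of the smooth, nondegenerate Gaussian field $\omega\mapsto(Ry-u\mathbf 1,\ C^Tx-v\mathbf 1)$. Its absolute Jacobian is $\sqrt kX\cdot\sqrt kY=k!\,Z$.

Given the subgame and a zero, the payoffs of the unused rows against $y$ and of the unused columns against $x$ are independent standard Gaussians. So the zero is an equilibrium with probability $\Phi(u)^{n-k}\Phi(v)^{n-k}$.

By the weighted Kac–Rice formula [3, Chapter 6], the expected weighted number of zeros is the integral of the field's density at zero times the conditional expectation of the weighted absolute Jacobian. Summing over the supports gives the claim. ∎

**Lemma 4.** *Uniformly in $\omega\in\Omega_k$, we have $\mathbb E_\omega Z^2=O(k^2K^4)$ and $\mathbb E_\omega Z^{-1/4}=O(\sqrt k)$.*

*Proof.* Assume $k\ge2$. In the bases $(x,Q_x)$ and $(y,Q_y)$, the cells of the game are again independent with the same law. The conditioning fixes the first column of $R$ and the first row of $C$. Consequently:

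- the pair $(Q_x^TRQ_y,\ Q_x^TCQ_y)$ keeps its unconditioned law;
- the row $x^TRQ_y$ is independent of this pair, has mean $-\rho v\mathbf 1^TQ_y$, and has independent entries of variance $1-\rho^2$.

It follows that $Q^TRQ_y$ has the law of $\Sigma^{1/2}(G+E)$. Here $G$ is a standard Gaussian $p\times p$ matrix, $\Sigma=\mathrm{Id}-\rho^2Q^Txx^TQ$ has determinant in $[1-\rho^2,1]$, and $E$ is deterministic with rank at most one and norm $O(K\sqrt k)$.

Rotate $E$ to $\|E\|e_1e_1^T$ and apply Gram–Schmidt to the rows. This shows that $|\det(G+E)|$ is distributed as a product of independent factors
$$\big|g+\|E\|e_1\big|\cdot\chi_1\cdots\chi_{p-1},$$
where $g$ is standard Gaussian in $\mathbb R^p$ and $\chi_j$ is a chi variable with $j$ degrees of freedom.

Since $\mathbb E\chi_j^4=j(j+2)$, we get $\mathbb E_\omega X^4=O(k^2K^4\,p!^2)$. The first factor stochastically dominates $\chi_p$. Also $\mathbb E\chi_j^{-1/2}$ is finite for all $j\ge1$, and for $j\ge3$ it is at most $(\mathbb E\chi_j^{-2})^{1/4}=(j-2)^{-1/4}$. Hence $\mathbb E_\omega X^{-1/2}=O(\sqrt k\,p!^{-1/4})$.

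The same bounds hold for $Y$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 5.** *(a) For all $k\le n$, we have $m_k(\Omega_k)=O(k^{3/2}K^4\rho^{-k})$.*

*(b) Uniformly for $k\le\sqrt{\log n}$, we have $m_k(\Omega_k)\le n^{-\rho^2+o(1)}$.*

*Proof.* (a) For $r>0$, let $\varphi_s(r)=\log r-(r^2-1)/2-sr$. Its maximizer $r$ satisfies $s=1/r-r$, so $r\le1+|s|$. Its maximum is $\varphi^*(s)=\log r+(r^2-1)/2$. We claim that for all real $s_1,s_2$,
$$q(s_1,s_2)+\varphi^*(s_1)+\varphi^*(s_2)\ge\log\rho.\tag{5}$$

Let $r_1,r_2$ be the two maximizers, and put $t=r_1r_2$ and $\sigma=r_1^2+r_2^2\ge2t$. Then
$$s_1s_2=(1-\sigma+t^2)/t,\qquad s_1^2+s_2^2=\sigma(1+t^{-2})-4.$$
For fixed $t$, the left side of (5) is affine in $\sigma$ with slope $(1-\rho/t)^2/(2(1-\rho^2))\ge0$. So it suffices to take $\sigma=2t$. Using $\log(t/\rho)\ge1-\rho/t$, the difference of the two sides is then
$$\frac{\rho(1-t)^2}{t(1-\rho)}+\log\frac t\rho+t-1\ \ge\ \frac{(t-\rho)^2}{t(1-\rho)}\ \ge\ 0.$$
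This proves (5).

Next let $\mathcal L(s)=\int_0^\infty e^{k\varphi_s(r)}\,dr/r$. At the maximizer $r$, and for $\tau\le0$,
$$\varphi_s(re^\tau)-\varphi^*(s)=\tau-(e^\tau-1)-\tfrac12r^2(e^\tau-1)^2\ge-\tfrac12(1+r^2)\tau^2.$$
Integrating over $\tau\le0$ gives $e^{k\varphi^*(s)}=O(K\sqrt k)\,\mathcal L(s)$ for $|s|\le K$. Together with (5), this yields
$$e^{-kq(u\bar x,v\bar y)}=O(kK^2\rho^{-k})\,\mathcal L(u\bar x)\,\mathcal L(v\bar y).$$

Polar coordinates $h=\sqrt k\,rx$ in the positive orthant give
$$\bar\Phi(u)^k=(2\pi)^{-k/2}\int_{h\ge0}e^{-|h+u\mathbf 1|^2/2}\,dh=\Big(\frac k{2\pi e}\Big)^{k/2}e^{-ku^2/2}\int_{\mathbb S}\mathcal L(u\bar x)\,dx.$$
Therefore
$$\iint f(\omega)\,dx\,dy=O(kK^2\rho^{-k})\,(e/k)^k\,\bar\Phi(u)^k\bar\Phi(v)^k.$$
Now $k!(e/k)^k=O(\sqrt k)$. Also $\binom nk\Phi(u)^{n-k}\bar\Phi(u)^k\le1$, since it is a binomial probability, and likewise for $v$. Integrating over $u$ and $v$ proves (a).

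(b) The volume of $\Omega_k$ is $O(K^2)$, so it suffices to bound the density of $m_k$.

Suppose $\min(u,v)\le\sqrt{\log n}$. For large $n$, one of the factors $\Phi^{n-k}$ is at most $\exp(-n^{1/3})$. Since $f=O(1)$, the remaining factors are at most $\exp(O(\log^{3/2}n))$.

Suppose instead that $u,v>\sqrt{\log n}$. Since $k\bar x^2,k\bar y^2\ge1$, we have $kq(u\bar x,v\bar y)\ge\rho^2\log n$. Moreover,
$$(2\pi)^{-1/2}e^{-u^2/2}\le(u+1/u)\bar\Phi(u)\le2K\bar\Phi(u),$$
and likewise for $v$. Bounding the binomial probabilities by one again, the density is $O(k!\,(2K)^{2k}n^{-\rho^2})=n^{-\rho^2+o(1)}$. ∎

### 4.2 Stability Requires a Small Determinant

The next lemma is deterministic. It is suggested by a classical feature of the elliptic law [19]: a two-dimensional distribution of eigenvalues can have the same exterior logarithmic potential as a distribution on a segment. If a sector is free of eigenvalues, that identity extends along the sector to the origin.

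**Lemma 6.** *Let $\theta\in(0,\pi/2]$, $L\ge1$ and $\varepsilon>0$. There is a positive integer $\ell$ with the following property. Let $p\ge\ell$, and let $M_0,M_1,M_2$ be $p\times p$ matrices such that*

1. *$\|M_0\|,\|M_1\|\le L$, and all eigenvalues of $M_0$ are real and nonpositive;*
2. *$|\operatorname{tr}M_1^j-\operatorname{tr}M_0^j|\le p/\ell$ for $1\le j\le\ell$;*
3. *$\operatorname{rank}(M_2-M_1)\le6$ and $\|M_2\|\le p^5$;*
4. *$M_2$ has fewer than $p/\ell$ eigenvalues in $S(\theta,1/\ell)$.*

*Then $|\det M_2|\le e^{\varepsilon p}\det(\varepsilon-M_0)$.*

*Proof.* Suppose there is a counterexample for every $\ell$. Let $\nu_i^\ell$ be the empirical eigenvalue distribution of its matrix $M_i$. For a measure $\nu$, write $V_\nu(z)=\int\log|z-\mu|\,d\nu(\mu)$.

At most six singular values of $M_2$ exceed $L$. By Weyl's inequality, the product of the $j$ largest eigenvalue moduli is at most the product of the $j$ largest singular values. Hence
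$$\int\log^+(|\mu|/L)\,d\nu_2^\ell\le30(\log p)/p\to0.$$
Along a subsequence, $\nu_2^\ell$ therefore converges to a probability measure $\nu$ on $\{|\mu|\le L\}$, and integrals of continuous functions of logarithmic growth converge too. We may also assume $\nu_0^\ell\to\nu_0$, a probability measure on $[-L,0]$. By assumption 4, $\nu$ gives no mass to the open sector $S(\theta,0)$.

Let $|z|\ge2L$. Then $\|(z-M_1)^{-1}\|\le1$, so assumption 3 gives
$$|\det(z-M_2)|\le(1+L+p^5)^6\,|\det(z-M_1)|.$$
Expand $\log|z-\mu|=\log|z|-\operatorname{Re}\sum_{j\ge1}\mu^j/(jz^j)$ for $|\mu|\le L$. Assumptions 1 and 2 then show that $V_{\nu_1^\ell}\to V_{\nu_0}$ uniformly on $|z|\ge2L$. Thus $V_{\nu_2^\ell}\le V_{\nu_0}+o(1)$ there.

Average this inequality over a small disc in $\{|z|>2L\}$. The disc average of $\log|z-\mu|$ is continuous in $\mu$ and has logarithmic growth, so we may pass to the limit. By the mean value property, $V_\nu\le V_{\nu_0}$ on $\{|z|>2L\}$.

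The difference $V_\nu-V_{\nu_0}$ is harmonic in this region, including at $\infty$, where it vanishes. By the maximum principle it vanishes throughout the region. Both potentials are harmonic on the connected open set $\{|z|>L\}\cup S(\theta,0)$, so they agree on all of it. In particular,
$$V_\nu(s)=V_{\nu_0}(s)\le V_{\nu_0}(\varepsilon)\qquad(0<s\le\varepsilon).$$

For $\mu$ outside the sector, $|s-\mu|\ge|\mu|\sin\theta$. If $V_\nu(0)>-\infty$, Fatou's lemma as $s\downarrow0$ gives $V_\nu(0)\le V_{\nu_0}(\varepsilon)$. Otherwise this inequality is trivial. Truncating the logarithm from below, we conclude that
$$\limsup\tfrac1p\log|\det M_2|\le V_\nu(0)\le V_{\nu_0}(\varepsilon)=\lim\tfrac1p\log\det(\varepsilon-M_0).$$
This contradicts the choice of the counterexamples. ∎

Call a $k\times k$ game *$\delta$-quiet* if, for some admissible $k\times k$ weights, the matrix $M/p$ from (2) has fewer than $\delta p$ eigenvalues in $S(\theta,\delta)$. Let $\mathcal E_k$ be the set of $\delta$-quiet games with $\|R\|,\|C\|\le3k^{3/2}$. This set is semialgebraic, hence Borel.

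**Lemma 7.** *There are $\delta>0$ and $k_0$, depending only on $\rho,\kappa,\theta$, such that for all $k\ge k_0$ and all $\omega$,*
$$\mathbb P_\omega\big(\mathcal E_k\cap\{Z>k\rho^{9p/10}\}\big)\le\rho^{4p}.$$

*Proof.* As seen in Lemma 4, the conditioning does not affect the blocks on $x^\perp\times y^\perp$. So we can couple $(R,C)$ with an unconditioned game that has the same blocks. The reduced matrices $\tilde A,\tilde B$ of that game differ from $A,B$ by matrices of rank at most two. Moreover $\tilde B=-\rho\tilde A+\sqrt{1-\rho^2}\,G$, where $\tilde A$ and $G$ are independent standard Gaussian $p\times p$ matrices.

Given admissible weights, define $\tilde H_i$ in the same way as $H_i$, but with any zero weight replaced by $1$. Then
$$\mathrm{Id}\preceq\tilde H_i\preceq\kappa\,\mathrm{Id},\qquad\tilde H_i\preceq H_i,\qquad\operatorname{rank}(H_i-\tilde H_i)\le1,\qquad\|H_i\|\le\kappa k.$$
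The last bound holds because $\sum_{j<k}z_j^2\ge|z|^2/k$ for $z\in\mathbf 1^\perp$. Set
$$M_0=-\rho\,\tilde H_1\tilde A\tilde H_2\tilde A^T/p,\qquad M_1=\tilde H_1\tilde A\tilde H_2\tilde B^T/p,\qquad M_2=M/p.$$
On $\mathcal E_k$, assumption 3 of Lemma 6 holds for large $k$. We now establish three events of high probability.

*Norms.* Choose a constant $\Lambda\ge2$ so that the event
$$\|\tilde A\|,\ \|G\|\le\Lambda\sqrt p\tag{6}$$
fails with probability at most $2\rho^{5p}$. On this event, assumption 1 holds with $L=2\kappa^2\Lambda^2$.

*A regularized determinant.* Put $h=\frac1{40}\log(1/\rho)$. The expected eigenvalue distribution of $\tilde A^T\tilde A/p$ has mean one and converges to the Marchenko–Pastur law on $[0,4]$ [13]. Under that law, $\log t$ has mean $-1$. So we can fix $\varepsilon\in(0,h]$ such that, for large $p$,
$$\mathbb E\log\det(\varepsilon+\rho\tilde A^T\tilde A/p)\le p(\log\rho-1+2h).$$
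This log-determinant is $\varepsilon^{-1/2}$-Lipschitz in the vector of singular values, and hence in $\tilde A$ for the Frobenius norm. So, except with probability $e^{-\Omega(p^2)}$,
$$\det(\varepsilon+\rho\tilde A^T\tilde A/p)\le(\rho/e)^pe^{3hp}.\tag{7}$$

*Traces.* Take $\ell$ from Lemma 6 for these $\theta,L,\varepsilon$, and set $\delta=1/\ell$. Fix the weights and $j\le\ell$, and let $F=\operatorname{tr}M_1^j-\operatorname{tr}M_0^j$.

By Wick's formula, the mean of each trace is a sum over pairings of its $2j$ Gaussian factors. A pairing glues the edges of a $2j$-cycle in pairs, matching row ends with row ends, and produces a connected graph with $j$ edges. Its contribution is $p^{-j}$, times a power of $-\rho$, times one trace of a power of $\tilde H_1$ or $\tilde H_2$ for each vertex.

This contribution is $O(1)$ unless the graph has $j+1$ vertices, in which case it is a tree. On a tree, the closed walk crosses every edge once in each direction. Every pair then joins an untransposed factor to a transposed one, so the pairing carries the factor $(-\rho)^j$ in both traces. These terms cancel, and $\mathbb EF=O(1)$.

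On the convex set (6), $F$ is $O(1)$-Lipschitz in $(\tilde A,G)$, because its gradient consists of matrices of operator norm $O(p^{-1/2})$. Extend $F$ from this set with the same Lipschitz constant. The extension also has mean $O(1)$, since (6) fails with exponentially small probability and both functions have second moments polynomial in $p$. By Gaussian concentration,
$$\mathbb P\big(\text{(6) holds and }|F|>p/(2\ell)\big)\le e^{-\Omega(p^2)}.$$

On (6), changing every weight in $[1/\kappa,1]$ by at most $\tau$ changes $F$ by $O(\tau p)$. Take a union bound over $j\le\ell$ and over a grid of small constant mesh in $[1/\kappa,1]^{2k}$, which has $e^{O(p)}$ points. It follows that on (6), except with probability $e^{-\Omega(p^2)}$, assumption 2 holds **for all weights at once**.

*Conclusion.* For large $k$, the three events hold together with probability at least $1-\rho^{4p}$. Suppose they hold and the game is in $\mathcal E_k$. Choose weights that witness quietness, so that assumption 4 holds as well.

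Using $\tilde H_1^{-1}\preceq\mathrm{Id}$ and then $\tilde H_2^{-1}\preceq\mathrm{Id}$, we have
$$\begin{aligned}\det(\varepsilon-M_0)&\le\det\tilde H_1\,\det(\varepsilon+\rho\tilde H_2\tilde A^T\tilde A/p)\\&\le\det\tilde H_1\det\tilde H_2\,\det(\varepsilon+\rho\tilde A^T\tilde A/p).\end{aligned}$$
On the other hand,
$$|\det M_2|\ge p^{-p}\det\tilde H_1\det\tilde H_2\,|\det A\det B|.$$
The weights cancel. Lemma 6 and (7) give
$$|\det A\det B|\le(p/e)^p\rho^pe^{4hp}\le p!\,\rho^{9p/10}.$$
By (4), $Z\le k\rho^{9p/10}$. ∎

### 4.3 Proof of Theorem 1

By Lemmas 3, 4 and 5(b), the expected number of equilibria with $k\le\sqrt{\log n}$ and $|u|,|v|\le K$ is at most $n^{-\rho^2+o(1)}$.

Now let $k>\sqrt{\log n}$, so that $K\le3k$, and take $n$ large enough that $k\ge k_0$. Put $t=k\rho^{9p/10}$. On $\{Z\le t\}$ we have $Z\le t^{5/4}Z^{-1/4}$. Lemmas 4 and 7 therefore give
$$\mathbb E_\omega[Z1_{\mathcal E_k}]\le t^{5/4}\,\mathbb E_\omega Z^{-1/4}+(\mathbb E_\omega Z^2)^{1/2}\rho^{2p}=O(k^3\rho^{9k/8}).$$
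By Lemmas 3 and 5(a), $\mathbb EN_k(\mathcal E_k)=O(k^9\rho^{k/8})$. The sum over $k>\sqrt{\log n}$ tends to zero.

The restriction of an admissible weight matrix to a support is admissible. So on the event (3), every equilibrium that violates the theorem is included in one of these two counts. Markov's inequality completes the proof. ∎

## 5 Non-Convergence of Policy Prediction

We apply Theorem 1 to three classes of learning rules. Throughout, $\rho$, $\kappa$ and $\mathbb F$ are fixed and $n\to\infty$.

### 5.1 Prediction of Any Fixed Depth

**Theorem 2.** *Fix $d\ge0$. With probability tending to one, the random $n\times n$ game has the following property. For every starting pair, all weights and every schedule of lengths that have entries in $\mathbb F$ and satisfy Conditions 1–3, the strategies of Algorithm 1 do not converge to a Nash equilibrium.*

*Proof.* Apply Theorem 1 with $\theta=\pi/(d+2)$. Every equilibrium has $k\ge2$, and for all admissible weights its matrix $M$ has an eigenvalue in $S(\theta,0)$. Proposition 1 rules out convergence to it. ∎

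The parameters are quantified after the game is drawn. With $\mathbb F=\mathbb Q$, the theorem therefore covers every method of tuning the weights and adapting the lengths that outputs rational values satisfying Conditions 1–3, including methods that know both payoff matrices.

Real parameters fixed in advance are covered by adjoining them to $\mathbb F$. The event in Theorem 1 does not depend on $\mathbb F$, so Fubini's theorem also gives non-convergence from Lebesgue-almost every starting pair for such parameters.

### 5.2 Optimism and Momentum

An agent may instead form its forecast from past rounds. Fix a memory length $h$ and coefficients $a_j,b_j\in\mathbb F$, and consider
$$\alpha_{t+1}=P_{W_1}\Big(\sum_{j=0}^ha_j\alpha_{t-j},\ \eta\sum_{j=0}^hb_jR\beta_{t-j}\Big),\tag{8}$$
with the symmetric rule for $\beta$. Let $a(\zeta)=\zeta^{h+1}-\sum_ja_j\zeta^{h-j}$ and $b(\zeta)=\sum_jb_j\zeta^{h-j}$.

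**Condition 4:** The polynomials $a$ and $b$ are coprime, $a(1)=0$, $a'(1)>0$, $b(1)>0$, and $a$ has no zero in $(1,\infty)$.

Optimistic gradient ascent, in its single-projection form, has $a=\zeta^2-\zeta$ and $b=2\zeta-1$. Momentum with a nonzero coefficient $m<1$, which may be negative, has $a=(\zeta-1)(\zeta-m)$ and $b=\zeta$. Both satisfy Condition 4.

**Theorem 3.** *Fix a rule (8) satisfying Condition 4. With probability tending to one, for every $\eta>0$, all admissible weights and all initial strategy pairs, each with entries in $\mathbb F$, the strategies do not converge to a Nash equilibrium.*

*Proof.* The rational function $\psi=a/b$ maps $\{|\zeta|>1\}\cup\{\infty\}$ onto an open subset $\mathcal O$ of the Riemann sphere that contains $\infty$. We have $\psi(1)=0$ and $\psi'(1)>0$. To the right of $1$, the function $\psi$ stays positive until its first pole in $(1,\infty]$. Hence $(0,\infty)\subset\mathcal O$.

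Near $w=0$, the local inverse of $\psi$ is $1+w/\psi'(1)+o(w)$. So $\mathcal O$ contains every sufficiently small $w\ne0$ with $|\arg w|<\pi/4$. By compactness of the remaining part of the positive axis, $\mathcal O\supset S(\theta,0)$ for some $\theta\in(0,\pi/2]$ that depends only on $a$ and $b$.

Apply Theorem 1 with this $\theta$. At every equilibrium, $U$ has an eigenvalue $\lambda\in S(\theta,0)$. So for every $\eta>0$, the equation $a(\zeta)=\eta\lambda b(\zeta)$ has a root with $|\zeta|>1$.

Suppose the strategies converge to an equilibrium. The arguments of $P_{W_1}$ tend to $(\alpha^*,\eta b(1)R\beta^*)$, where (1) is strict outside $I$. The same holds for the column agent, so the strategies eventually lie on the face. Multiplying (1) by $Q^T$, as in Lemma 1, then gives
$$z_{t+1}=\sum_ja_jz_{t-j}+\eta U\sum_jb_jz_{t-j}.$$

The block companion matrix of this recursion has characteristic polynomial $\det(a(\zeta)-\eta b(\zeta)U)$. This polynomial has a root outside the closed unit disc, and it is irreducible by Lemma 2(c). By Lemma 2(a) and (b), the stacked vector $(z_t;\dots;z_{t-h})$ is a nonzero vector over $\mathbb K$. Its pairing with a left eigenvector for that root is therefore nonzero and grows geometrically. This contradicts convergence. ∎

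### 5.3 Agents with Different Prediction Lengths

Now let the two updates in Step 2 use different lengths, constant in time. This includes alternating updates. It also includes the setting of [20] in which one agent predicts and the other uses plain gradient ascent.

**Theorem 4.** *Fix $d\ge0$. With probability tending to one, the following holds for all admissible real weights and all constant nonnegative real lengths, equal or not between the agents, with both step sizes positive. Every Nash equilibrium is Lyapunov unstable: it has a neighborhood that is left by trajectories starting arbitrarily close to it.*

*Proof.* Apply Theorem 1 with $\theta=\pi/(d+2)$. At any equilibrium, $U$ has an eigenvector $(e_1;e_2)$ whose eigenvalue satisfies $\operatorname{Re}\lambda^j>0$ for $1\le j\le d+1$. Both $e_1$ and $e_2$ are nonzero.

By Lemma 1, a round acts on the face near the equilibrium as a linear map $T$. The complex plane spanned by $(e_1;0)$ and $(0;e_2)$ is invariant under $T$. On this plane, $T-\mathrm{Id}$ is a $2\times2$ matrix whose entries are nonnegative combinations of $\lambda,\dots,\lambda^{d+1}$. So each entry is zero or has positive real part. The off-diagonal entries are nonzero because the step sizes are positive.

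If a diagonal entry is nonzero, the trace has positive real part, and so does some eigenvalue. Otherwise the eigenvalues are the two square roots of the product of the off-diagonal entries, and one of them has positive real part. In either case $T$ has an eigenvalue of modulus greater than one, and the equilibrium is unstable. ∎

## 6 Games and Algorithms Beyond the Theorems

The interval $0<\rho<1$ cannot be enlarged.

- At $\rho=1$ the game is zero-sum, and the extragradient method with a small step converges from every starting point [12].
- At $\rho=0$ a pure equilibrium exists with probability tending to $1-1/e$ [9]. Almost surely it is strict, and by Lemma 1 it attracts all nearby strategies.
- For positively correlated payoffs, a pure equilibrium exists with probability tending to one [16], and it is attracting for the same reason.

The theorems also have limits. They are asymptotic and concern Gaussian payoffs, and the compactness argument in Lemma 6 gives no explicit threshold for $n$. They do not say how close a trajectory or its time average can come to an equilibrium. They do not cover unbounded prediction lengths, or multiplicative-weights methods, whose effective per-action rates do not have bounded ratio.

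## 7 Conclusion

This paper showed that policy prediction, optimism and momentum fail to reach a Nash equilibrium in almost all large Gaussian games with negatively correlated payoffs, even when the correlation is arbitrarily close to that of a zero-sum game. The obstruction is a determinant that the learning rates cannot change. Two questions remain open: how fast the depth of prediction must grow with the number of actions before some equilibrium becomes stable, and whether multiplicative-weights methods meet the same obstruction.
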